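\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\cc}{{\mathcal C}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\ci}{{\mathcal I}}
\newcommand{\cj}{{\mathcal J}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title[Entropy, diagonal section and Kendall's tau]{Sharp entropy bounds for copulas with given diagonal section and Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{copula, entropy, diagonal section, Kendall's tau, Kendall distribution}
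\subjclass[2020]{62H05, 60E15, 94A17}

\begin{document}

\begin{abstract}
Butucea, Delmas, Dutfoy and Fischer found the smallest relative entropy of a copula with a given diagonal section. For bivariate copulas, we determine exactly how much this lower bound increases when Kendall's tau is also given. Although this constraint is not convex, the optimal copula is unique and explicit whenever the minimum is finite. When the whole Kendall distribution is given, we characterize the compatible data, decide when the minimum is finite, and compute it up to an additive error of $4$. A finite minimum is again attained by a unique copula, which is symmetric. We construct examples where uniqueness and symmetry fail, in every dimension $d\geq 3$ for the Kendall distribution and in all large dimensions for Kendall's tau.
\end{abstract}

\maketitle

\section{Introduction}

A bivariate copula $C$ is the joint distribution function of two random variables $U$ and $V$, each uniform on $I=[0,1]$; see {\sc Nelsen} \cite{Nelsen} for background. Two univariate functions are commonly used to summarize it. The diagonal section $\delta(t)=C(t,t)$ gives the law of $\max(U,V)$. The Kendall distribution $K$ is the distribution function of $C(U,V)$, see {\sc Genest and Rivest} \cite{GR}, and it determines Kendall's tau, $\tau(C)=4\E[C(U,V)]-1$. The smallest and the largest symmetric copulas with diagonal section $\delta$ are those of {\sc Bertino} \cite{Bertino} and of {\sc Fredricks and Nelsen} \cite{FN}. For $u\leq v$ they are:
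\[
B_\delta(u,v)=u-\min_{u\leq t\leq v}(t-\delta(t)),\qquad
N_\delta(u,v)=\min\Big(u,\frac{\delta(u)+\delta(v)}{2}\Big).
\]

Let $\ci(C)$ be the relative entropy of $C$ with respect to the uniform distribution. {\sc Butucea et al.} \cite{BDDF} minimized $\ci$, that is maximized the Shannon entropy, among the copulas with a given diagonal section. In the bivariate case their result is the lower bound:
\begin{equation}\label{eq:old}
\ci(C)\geq \int_I|\log(t-\delta(t))|\,dt+\cg(\delta),
\end{equation}
where $\cg$ is explicit and bounded. When finite, the bound is attained by a unique copula $C_\delta$, whose density has the form $a(u\wedge v)b(u\vee v)$. Uniqueness and symmetry hold in every dimension. Extensions to ordered vectors with given marginals are in {\sc Butucea et al.} \cite{BDDF2} and {\sc Arnold et al.} \cite{AMZ}. In these entropy problems all the constraints are linear in the distribution.

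Kendall's tau is quadratic in the distribution. When it is the only constraint, the optimal copula belongs to the Frank family, see {\sc Starr} \cite{Starr}, {\sc Kenyon et al.} \cite{KKRW} and {\sc Sukeda and Sei} \cite{SS}. It is tied to the diagonal section through Spearman's footrule $\phi_\delta=6\int_I\delta-2$ by the inequality:
\begin{equation}\label{eq:DG}
|\tau-\phi_\delta|\leq (1-\phi_\delta)/3.
\end{equation}
This goes back to {\sc Diaconis and Graham} \cite{DG} for permutations. For copulas, see {\sc Kokol Bukov\v{s}ek and Stopar} \cite{KS}, and {\sc Ferbar Tratar et al.} \cite{FT}, who add Blomqvist's beta. Kendall distributions, including those of Bertino copulas, are studied in {\sc Nelsen et al.} \cite{NQRU}.

We ask how far \eqref{eq:old} can be improved when $\tau$ or $K$ is known in addition to $\delta$. We have not found an earlier treatment of these joint problems. Assume that the bound \eqref{eq:old} is finite and set $h(t)=t-\delta(t)$. We show that the best term that can be added to it, given $\tau$, is:
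\[
\sup_{\theta\in\R}\left\{\frac{\theta(\tau-\phi_\delta)}{4}-\int_I\log\frac{\sinh(\theta h(t)/2)}{\theta h(t)/2}\,dt\right\},
\]
see Theorem \ref{theo:tau}. This term vanishes only at $\tau=\phi_\delta$, and it is infinite when equality holds in \eqref{eq:DG}. The optimal copulas form an explicit path which goes from $B_\delta$ to $N_\delta$ through $C_\delta$. As a consequence we strengthen \eqref{eq:DG} by an entropy term with the optimal constant. Theorem \ref{theo:K} describes the pairs $(\delta,K)$ of bivariate copulas and gives their minimal relative entropy up to a universal additive constant. Theorem \ref{theo:d} shows that uniqueness and symmetry do not carry over to arbitrary dimension.

The proofs describe a copula by the law of $(U\wedge V,C(U,V))$. This adapts the insertion measures of \cite[Section 5]{KKRW}. There the law of $(U,C(U,V))$ is used, the copula is recovered from a differential equation, and the entropy is computed by a change of variable. Replacing $U$ by $U\wedge V$ turns the diagonal constraint into a constraint on one marginal and on the support, so that both problems become convex. The discrete counterpart is the coding of permutations by labelled Motzkin paths of {\sc Foata and Zeilberger} \cite{FZ} and {\sc Biane} \cite{Biane}, which gives a product formula for the inversions of the permutations with a given path.

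Section \ref{sec:main} states the results. Section \ref{sec:min} reduces the minimization problems to convex ones. Sections \ref{sec:prop} to \ref{sec:d} contain the proofs, and Section \ref{sec:ex} gives bivariate examples. An estimate for copulas supported by a band is proved in the Appendix.

\section{Main results}\label{sec:main}

Copulas are bivariate unless a dimension is specified, and we identify a copula with its probability measure. For a measurable $f\geq0$ on $I^k$ we set $\ci(f)=\int f\log f$. For a probability measure $\nu$ on $I^k$ we set $\ci(\nu)=\ci(f)$ if $\nu$ has a density $f$, and $\ci(\nu)=+\infty$ otherwise. The functional $\ci$ is lower semicontinuous for weak convergence, and strictly convex where it is finite. The set of copulas is compact for uniform convergence, which coincides on this set with weak convergence.

Let $\cd$ be the set of diagonal sections. These are the non-decreasing $2$-Lipschitz functions $\delta:I\to I$ with $\delta(t)\leq t$ and $\delta(1)=1$. We write $\delta_C$ for the diagonal section of $C$, and $\cc^\delta=\{C;\ \delta_C=\delta\}$. The subsets of $\cc^\delta$ with Kendall's tau $\tau$ and with Kendall distribution $K$ are denoted by $\cc^{\delta,\tau}$ and $\cc^{\delta,K}$. For $\delta\in\cd$ we set:
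\[
h(t)=t-\delta(t),\qquad L(t)=2t-\delta(t),\qquad \eta=\int_Ih,\qquad \phi_\delta=1-6\eta .
\]
Thus $L$ is the distribution function of $U\wedge V$, and the right-hand side of \eqref{eq:DG} is $2\eta$. As in \cite{BDDF}, let:
\[
\cj(\delta)=\int_I|\log h|,\qquad \cg(\delta)=\ci(\delta')+\ci(L')-2\log 2-1 .
\]
Since $\delta'$ and $L'$ are probability densities bounded by $2$, we have $-1-2\log2\leq\cg(\delta)\leq-1$. We also define:
\[
\Lambda_\delta(\theta)=\int_I\log\frac{\sinh(\theta h(t)/2)}{\theta h(t)/2}\,dt,
\qquad
\Lambda^*_\delta(s)=\sup_{\theta\in\R}\big(\theta s-\Lambda_\delta(\theta)\big).
\]
Formulas involving $\theta$ are extended by continuity at $\theta=0$.

We first introduce the copulas that will be optimal.

\begin{prop}\label{prop:family}
Let $\delta\in\cd$ with $\cj(\delta)<+\infty$, and let $\theta\in\R$. Set, for $u\leq v$:
\[
h_\theta=\frac{\e^{\theta h}-1}{\theta},\qquad
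\omega=\frac12\Big(\theta+\frac1{h_\theta}\Big),\qquad
R(u,v)=\sqrt{h_\theta(u)h_\theta(v)}\;\e^{-\int_u^v\omega},
\]
with $R(u,v)=0$ if $h$ has a zero in $[u,v]$. Then:
\begin{equation}\label{eq:C}
C_{\delta,\theta}(u,v)=C_{\delta,\theta}(v,u)=u-\frac1\theta\log\big(1+\theta R(u,v)\big),\qquad u\leq v,
\end{equation}
defines an absolutely continuous copula with diagonal section $\delta$. Its density is, for a.e. $u<v$:
\begin{equation}\label{eq:c}
c_{\delta,\theta}(u,v)=(2-\delta'(u))\,\delta'(v)\,\omega(u)\,\omega(v)\,\frac{R(u,v)}{(1+\theta R(u,v))^2}\cdot
\end{equation}
Its Kendall's tau and its relative entropy are:
\begin{align}
\tau(C_{\delta,\theta})&=\phi_\delta+4\Lambda'_\delta(\theta),\label{eq:tauC}\\
\ci(C_{\delta,\theta})&=\cj(\delta)+\cg(\delta)+\theta\Lambda'_\delta(\theta)-\Lambda_\delta(\theta).\label{eq:IC}
\end{align}
It converges to $B_\delta$ as $\theta\to-\infty$, and to $N_\delta$ as $\theta\to+\infty$.
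\end{prop}

For $\theta=0$ this is the copula $C_\delta$ of \cite{BDDF}. In particular Kendall's tau of $C_\delta$ equals its Spearman's footrule. Our first main result is proved in Section \ref{sec:tau}, together with its two corollaries.

\begin{theo}\label{theo:tau}
Let $\delta\in\cd$ and $\tau\in\R$. The set $\cc^{\delta,\tau}$ is non-empty if and only if \eqref{eq:DG} holds. Assume that it does.
\begin{itemize}
\item[a)] If $\cj(\delta)=+\infty$ or if \eqref{eq:DG} is an equality, then $\ci=+\infty$ on $\cc^{\delta,\tau}$.
\item[b)] Otherwise, we have:
\[
\min_{C\in\cc^{\delta,\tau}}\ci(C)=\cj(\delta)+\cg(\delta)+\Lambda^*_\delta\Big(\frac{\tau-\phi_\delta}{4}\Big)<+\infty .
\]
The unique minimizer is $C_{\delta,\theta}$, where $\theta$ is the unique solution of $\phi_\delta+4\Lambda'_\delta(\theta)=\tau$.
\end{itemize}
\end{theo}

\begin{rem}\label{rem:quad}
Since $\log(\sinh(y)/y)\leq y^2/6$, the gain over \eqref{eq:old} in case b) is at least $3(\tau-\phi_\delta)^2/(8\int_Ih^2)$.
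\end{rem}

\begin{cor}\label{cor:DG}
Every copula $C$, with diagonal section $\delta$, satisfies:
\[
|\tau(C)-\phi_\delta|\leq\frac{1-\phi_\delta}{3}-\e^{-2}\,\e^{-\ci(C)} .
\]
The constant $\e^{-2}$ cannot be increased.
\end{cor}

The next result covers partial information on $\delta$. It applies for instance when Kendall's tau is given together with Spearman's footrule and Blomqvist's beta $4\delta(1/2)-1$.

\begin{cor}\label{cor:convex}
Let $\Gamma\subset\cd\times\R$ be convex and closed, with $\cd$ endowed with the uniform norm. If $\ci$ is not identically $+\infty$ on $\{C;\ (\delta_C,\tau(C))\in\Gamma\}$, then it has a unique minimizer on this set, and this minimizer is of the form \eqref{eq:C}.
\end{cor}

We now prescribe the whole Kendall distribution. For $\delta\in\cd$ and $K$ the distribution function of a probability measure on $I$, we set:
\[
g(t)=\min\big(K(t)-L(t),\ L(t)-K(\delta(t)-)\big),\qquad t\in I,
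\]
where $K(\cdot-)$ is the left limit. When $g\geq0$, we also set:
\[
\cj(\delta,K)=\int_I|\log g(t)|\,dL(t)\in[0,+\infty].
\]

\begin{theo}\label{theo:K}
The set $\cc^{\delta,K}$ is non-empty if and only if $g\geq0$ on $I$, and it then contains a symmetric copula. Assume that $g\geq0$.
\begin{itemize}
\item[a)] The set $\cc^{\delta,K}$ contains an absolutely continuous copula if and only if $K$ is absolutely continuous and $g>0$ $dL$-a.e.
\item[b)] It contains a copula with $\ci(C)<+\infty$ if and only if $K$ is absolutely continuous and $\cj(\delta,K)+\ci(K')<+\infty$. In this case $\ci$ has a unique minimizer on $\cc^{\delta,K}$, this minimizer is symmetric, and:
\[
\Big|\min_{C\in\cc^{\delta,K}}\ci(C)-\cj(\delta,K)-\ci(K')-\cg(\delta)\Big|\leq4 .
\]
\end{itemize}
\end{theo}

Finally, let $C$ be a $d$-dimensional copula, and let $U,U'$ be independent vectors with law $C$. The diagonal section of $C$ is the distribution function of $\max(U)$, and its Kendall distribution is that of $C(U)$. Its Kendall's tau is $(2^d\kappa(C)-1)/(2^{d-1}-1)$, where:
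\[
\kappa(C)=\E[C(U)]=\P(U'\leq U)
\]
for the coordinatewise order. Symmetric means invariant under all permutations of the coordinates.

\begin{theo}\label{theo:d}\leavevmode
\begin{itemize}
\item[a)] For every $d\geq3$, there is a $d$-dimensional copula $C$ with bounded density such that no symmetric copula has the same diagonal section and the same Kendall distribution as $C$.
\item[b)] For every large enough $d$, there is a $d$-dimensional copula $C$ with bounded density such that $\ci(\tilde C)>\ci(C)$ for every symmetric copula $\tilde C$ with the same diagonal section and the same Kendall's tau as $C$.
\end{itemize}
In each case, the minimum of $\ci$ under the corresponding two constraints is finite and attained by at least two copulas, and no minimizer is symmetric.
\end{theo}

We do not know the smallest dimension in which b) holds.

\section{The minimization problem}\label{sec:min}

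Let $\delta\in\cd$. We denote by $\cm^\delta$ the convex set of probability measures on the band:
\[
S_\delta=\{(x,w)\in I^2;\ \delta(x)\leq w\leq x\}
\]
whose first marginal has distribution function $L$. If $(U,V)$ has law $C\in\cc^\delta$, then the law $\mu_C$ of $(U\wedge V,C(U,V))$ belongs to $\cm^\delta$. Its second marginal is the Kendall distribution of $C$. The map $C\mapsto\mu_C$ is continuous, because uniformly convergent copulas also converge weakly as measures.

Let $(X,W)$ have law $\mu\in\cm^\delta$. We have $L'=1+h'$ and $h(0)=h(1)=0$, so $\int_I\psi(h)h'=0$ for every continuous $\psi$. Hence $h(X)$ has the law of $h$ under the Lebesgue measure, that is:
\begin{equation}\label{eq:hX}
\E[\psi(h(X))]=\int_I\psi(h(t))\,dt
\end{equation}
for every measurable $\psi$ which is bounded or non-negative. Set $Z=W-X+h(X)/2$. Since $\E[X]=\int_I(1-L)=1/2-\eta$ and $\E[h(X)]=\eta$, we get:
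\begin{equation}\label{eq:tauZ}
4\E[W]-1=\phi_\delta+4\E[Z]\qquad\text{and}\qquad|Z|\leq h(X)/2 .
\end{equation}

We shall recover $C$ from $\mu_C$ by solving a differential equation backwards from the diagonal.

\begin{lem}\label{lem:comp}
Let $F(x,w)$ be non-decreasing in $w$. Let $w_1,w_2$ be Lipschitz functions on $[0,y]$ such that $w_1'\geq F(\cdot,w_1)$ and $w_2'\leq F(\cdot,w_2)$ a.e. If $w_1(y)\leq w_2(y)$, then $w_1\leq w_2$ on $[0,y]$. In particular, a Lipschitz solution of $w'=F(\cdot,w)$ on $[0,y]$ is determined by $w(y)$.
\end{lem}

\begin{proof}
The function $(w_1-w_2)_+$ is Lipschitz, has an a.e. non-negative derivative, and vanishes at $y$.
\end{proof}

\begin{prop}\label{prop:code}
Let $\delta\in\cd$.
\begin{itemize}
\item[(i)] If $C\in\cc^\delta$ is absolutely continuous, then so is $\mu_C$, and:
\begin{equation}\label{eq:key}
\ci(C)\geq\ci(\mu_C)-\ci(L')+\cg(\delta).
\end{equation}
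Equality holds if $C$ is symmetric. If $\ci(C)<+\infty$, it holds only if $C$ is symmetric.
\item[(ii)] Every absolutely continuous $\mu\in\cm^\delta$ is equal to $\mu_C$ for exactly one symmetric absolutely continuous $C\in\cc^\delta$.
\item[(iii)] Every $\mu\in\cm^\delta$ is equal to $\mu_C$ for some symmetric $C\in\cc^\delta$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Proof of (i).} Let $c$ be the density of $C$ and $\triangle=\{(x,y)\in I^2;\ x<y\}$. Set:
\[
q(x,y)=\int_0^xc(s,y)\,ds\qquad\text{and}\qquad\beta_+(y)=q(y,y).
\]
For a.e. $y$, the function $q(\cdot,y)$ is a non-decreasing primitive of $c(\cdot,y)$ with values in $I$. Therefore $c=0$ a.e. on $\{q=0\}$, and:
\begin{equation}\label{eq:logq}
\int_\triangle c\log q=\int_I\Big(\int_0^{\beta_+(y)}\log s\,ds\Big)dy=\ci(\beta_+)-\int_I\beta_+ .
\end{equation}
This integral converges absolutely.

For each $x$, the function $C(x,\cdot)$ is a non-decreasing primitive of $q(x,\cdot)$, and it maps $[x,1]$ onto $[\delta(x),x]$. For $(x,w)\in S_\delta$, let $y(x,w)$ be the smallest $y\geq x$ with $C(x,y)=w$. Set $f_+(x,w)=(c/q)(x,y(x,w))$, where the ratio is taken to be $0$ if $q=0$, and set $f_+=0$ outside $S_\delta$. We have $y(x,C(x,y))=y$ outside the intervals on which $C(x,\cdot)$ is constant, and $q(x,\cdot)$ vanishes a.e. on these intervals. Hence:
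\begin{equation}\label{eq:cfq}
c(x,y)=f_+(x,C(x,y))\,q(x,y)\qquad\text{a.e. on }\triangle .
\end{equation}
By the change of variable $w=C(x,y)$, the law of $(U,C(U,V))$ restricted to the event $\{U<V\}$ has density $f_+$. Together with \eqref{eq:logq} and \eqref{eq:cfq}, this gives:
\[
\int_\triangle c\log c=\ci(f_+)+\ci(\beta_+)-\int_I\beta_+ .
\]

Define $f_-$ and $\beta_-$ in the same way from the transposed copula $(x,y)\mapsto C(y,x)$. Then $f_++f_-$ is the density of $\mu_C$, and $\beta_++\beta_-=\delta'$ is the density of $U\vee V$. By convexity:
\begin{align*}
\ci(C)&=\ci(f_+)+\ci(f_-)+\ci(\beta_+)+\ci(\beta_-)-1\\
&\geq(\ci(\mu_C)-\log2)+(\ci(\delta')-\log 2)-1 .
\end{align*}
This is \eqref{eq:key}. It is an equality if $C$ is symmetric. If $\ci(C)$ is finite, equality forces $f_+=f_-$ a.e.

The same change of variable shows that, for a.e. $x$ and all $y\geq x$:
\begin{equation}\label{eq:tail}
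\P(V>y\mid U=x)=\int_y^1c(x,s)\,ds=\int_{C(x,y)}^{\infty}f_+(x,r)\,dr .
\end{equation}
So for every $y$ the function $C(\cdot,y)$ solves, a.e. on $[0,y]$:
\begin{equation}\label{eq:ode}
w'(x)=1-\int_{w(x)}^\infty f_+(x,r)\,dr,\qquad w(y)=\delta(y).
\end{equation}
By Lemma \ref{lem:comp}, $f_+$ and $\delta$ determine $C$ on $\triangle$. In particular, $f_+=f_-$ implies that $C$ is symmetric. This proves (i). It also proves the uniqueness in (ii), since $f_+$ is half the density of $\mu_C$ when $C$ is symmetric.

\emph{Proof of (ii).} Let $f$ be the density of $\mu$, extended by $0$ outside $S_\delta$, and set:
\[
F(x,w)=1-\frac12\int_w^\infty f(x,r)\,dr .
\]
For a.e. $x$, the function $F(x,\cdot)$ is absolutely continuous and non-decreasing. It equals $\delta'(x)/2$ for $w\leq\delta(x)$, and $1$ for $w\geq x$. By Carath\'eodory's existence theorem and Lemma \ref{lem:comp}, the equation $w'=F(\cdot,w)$ has a unique solution $w^y$ on $[0,y]$ with $w^y(y)=\delta(y)$. We set $C(x,y)=C(y,x)=w^y(x)$ for $x\leq y$.

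The identity map solves the equation, and $\delta'\geq F(\cdot,\delta)$ a.e. Lemma \ref{lem:comp} gives $\delta(x)\leq w^y(x)\leq x$ and $w^1(x)=x$. Thus $C(0,y)=0$ and $C(x,1)=x$.

Let $y<z$. Since $w^z(y)\geq\delta(y)=w^y(y)$, the function $w^z-w^y$ is non-negative on $[0,y]$. By the equation, it is then non-decreasing. So the rectangles lying on one side of the diagonal have non-negative $C$-volume. The volume of $[y,z]^2$ is:
\[
\delta(y)+\delta(z)-2w^z(y)=\int_y^z\big(2F(x,w^z(x))-\delta'(x)\big)\,dx\geq0 .
\]
Every rectangle can be cut into rectangles of these two kinds. Hence $C$ is a symmetric copula with diagonal section $\delta$.

Let $(U,V)$ have law $C$. For a.e. $x$ we have:
\begin{equation}\label{eq:cond}
\P(V\leq y\mid U=x)=F(x,C(x,y)),
\end{equation}
first for all rational $y\in(x,1]$, and then for all $y\in[x,1]$ by right continuity. The right-hand side is absolutely continuous in $y$, since $C(x,\cdot)$ is monotone and Lipschitz. So the restriction of $C$ to $\triangle$ has a density. Its mass is $\int_I(1-\delta'/2)=1/2$. By symmetry, $C$ is absolutely continuous. Comparing \eqref{eq:cond} with \eqref{eq:tail} gives $f_+=f/2$ a.e., hence $\mu_C=\mu$.

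\emph{Proof of (iii).} Write $\mu$ as the law of $(X,X-h(X)\zeta)$, where $\zeta$ takes values in $I$. For $\eps\in(0,1)$, set $\delta_\eps(t)=(1-\eps)\delta(t)+\eps t^2$. This is a diagonal section with $\delta_\eps(t)<t$ on $(0,1)$. Using an independent coin, let $X_\eps$ be equal to $X$ with probability $1-\eps$, and otherwise to an independent variable with distribution function $2t-t^2$. Let $\xi$ be uniform on $I$ and independent of all these variables, and set:
\[
W_\eps=X_\eps-(X_\eps-\delta_\eps(X_\eps))\big((1-\eps)\zeta+\eps\xi\big).
\]
The law of $(X_\eps,W_\eps)$ is an absolutely continuous element of $\cm^{\delta_\eps}$, and it converges to $\mu$ as $\eps\to0$. By (ii), it equals $\mu_{C_\eps}$ for a symmetric $C_\eps\in\cc^{\delta_\eps}$. Any limit point $C$ of $C_\eps$ has the required properties.
\end{proof}

\begin{rem}\label{rem:old}
Let $\mu\in\cm^\delta$ be absolutely continuous. Then $h(X)>0$ a.s., so $h>0$ a.e. by \eqref{eq:hX}. Jensen's inequality on each segment $[\delta(x),x]$, followed by \eqref{eq:hX}, gives $\ci(\mu)\geq\ci(L')+\cj(\delta)$. With (i), we recover two known facts that are used below. First, \eqref{eq:old} holds for every copula. Second, $h>0$ a.e. for every absolutely continuous copula, see {\sc Durante and Jaworski} \cite{DJ}.
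\end{rem}

\section{Proof of Proposition \ref{prop:family}}\label{sec:prop}

Since $\cj(\delta)<+\infty$, we have $h>0$ a.e. Let $\mu_\theta\in\cm^\delta$ be the measure under which, given $X$, the variable $Z$ has a density proportional to $\e^{\theta z}$ on $[-h(X)/2,h(X)/2]$. Its density on $S_\delta$ is:
\[
f_\theta(x,w)=\frac{L'(x)}{h(x)}\;\frac{\theta h(x)/2}{\sinh(\theta h(x)/2)}\;\e^{\theta(w-x+h(x)/2)} .
\]
Differentiating under the integral sign and using \eqref{eq:hX}, we get:
\begin{equation}\label{eq:Lam}
\Lambda_\delta'(\theta)=\E_{\mu_\theta}[Z]\qquad\text{and}\qquad
\Lambda_\delta''(\theta)=\E_{\mu_\theta}[\mathrm{Var}(Z\mid X)]>0 .
\end{equation}
By \eqref{eq:hX} again, $\log f_\theta$ is integrable under every $\mu\in\cm^\delta$. Writing $\mathrm{KL}$ for the Kullback--Leibler divergence, we have:
\begin{equation}\label{eq:KL}
\ci(\mu)=\mathrm{KL}(\mu\,\|\,\mu_\theta)+\ci(L')+\cj(\delta)+\theta\,\E_\mu[Z]-\Lambda_\delta(\theta).
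\end{equation}
Let $C$ be the symmetric absolutely continuous copula in $\cc^\delta$ with $\mu_C=\mu_\theta$, given by Proposition \ref{prop:code}(ii). It satisfies \eqref{eq:tauC} by \eqref{eq:tauZ} and \eqref{eq:Lam}. It satisfies \eqref{eq:IC} by \eqref{eq:KL} and the equality case of \eqref{eq:key}.

We now check that $C$ is given by \eqref{eq:C}. Fix $u\leq v$ and set $n(x)=x-C(x,v)$ for $x\leq v$. The function $n$ is non-decreasing, $0\leq n\leq h$, and $n(v)=h(v)$. If $h$ has a zero in $[u,v]$, then $n(u)=0$, as claimed. Assume that $h>0$ on $[u,v]$. Equation \eqref{eq:ode} with $f_+=f_\theta/2$ reads:
\[
n'=\frac{1+h'}{2}\;\frac{1-\e^{-\theta n}}{1-\e^{-\theta h}}\cdot
\]
We have $2\omega=\theta/(1-\e^{-\theta h})$ and $h_\theta'=2\omega h'h_\theta$. So the function $\rho=(\e^{\theta n}-1)/\theta$ solves the linear equation:
\[
\rho'=(1+h')\,\omega\,\rho=\Big(\omega+\frac{h_\theta'}{2h_\theta}\Big)\rho,\qquad\rho(v)=h_\theta(v).
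\]
Hence $\rho(u)=R(u,v)$, which is \eqref{eq:C}.

For $u<v$ in the same component of $\{h>0\}$, we can write $R(u,v)=A(u)B(v)$. The functions $A$ and $B$ are locally Lipschitz, with $A'=(2-\delta')\omega A$ and $B'=-\delta'\omega B$. The mixed derivative of \eqref{eq:C} is:
\[
\frac{-A'(u)B'(v)}{(1+\theta A(u)B(v))^2},
\]
which is \eqref{eq:c}. Elsewhere the density vanishes a.e., because $[0,t]\times[t,1]$ has mass $h(t)$.

It remains to compute the limits. If $h$ has a zero in $[u,v]$, all the copulas in $\cc^\delta$ take the value $u$ at $(u,v)$. So we assume that $m=\min_{[u,v]}h>0$. As $\theta\to+\infty$:
\[
\frac1\theta\log(\theta R(u,v))\longrightarrow\frac{h(u)+h(v)-(v-u)}{2}=u-\frac{\delta(u)+\delta(v)}2 ,
\]
and therefore $C_{\delta,\theta}(u,v)\to N_\delta(u,v)$. For $\theta=-\lambda$ with $\lambda\to+\infty$, Laplace's method gives:
\begin{align*}
-2\log(\lambda R(u,v))&=-\log(1-\e^{-\lambda h(u)})-\log(1-\e^{-\lambda h(v)})+\int_u^v\frac{\lambda\,dt}{\e^{\lambda h(t)}-1}\\
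&=\e^{-\lambda m+o(\lambda)} .
\end{align*}
Thus $1-\lambda R(u,v)=\e^{-\lambda m+o(\lambda)}$, and $C_{\delta,\theta}(u,v)\to u-m=B_\delta(u,v)$.

\section{Proof of Theorem \ref{theo:tau}}\label{sec:tau}

\subsection{Calculation of the optimal solution}
By \eqref{eq:tauZ} and $\E[h(X)]=\eta$, every $C\in\cc^\delta$ satisfies $|\tau(C)-\phi_\delta|\leq2\eta$. Every such value is attained: apply Proposition \ref{prop:code}(iii) to the law of $(X,X-rh(X))$, with a constant $r\in I$.

If $|\tau(C)-\phi_\delta|=2\eta$, then $|Z|=h(X)/2$ a.s. So $\mu_C$ is singular, and $C$ is not absolutely continuous by Proposition \ref{prop:code}(i). Together with \eqref{eq:old}, this proves a).

Assume that $\cj(\delta)<+\infty$. By \eqref{eq:Lam}, $\Lambda'_\delta$ is continuous and strictly increasing. By dominated convergence, it tends to $\pm\eta/2$ at $\pm\infty$. If $|\tau-\phi_\delta|<2\eta$, there is thus a unique $\theta$ with $\Lambda'_\delta(\theta)=(\tau-\phi_\delta)/4$, and it attains the supremum defining $\Lambda^*_\delta((\tau-\phi_\delta)/4)$. Let $C\in\cc^{\delta,\tau}$ with $\ci(C)<+\infty$. Combining \eqref{eq:key}, \eqref{eq:KL} and \eqref{eq:tauZ}, we obtain:
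\[
\ci(C)\geq\cj(\delta)+\cg(\delta)+\Lambda^*_\delta\Big(\frac{\tau-\phi_\delta}4\Big)+\mathrm{KL}(\mu_C\,\|\,\mu_\theta).
\]
By Proposition \ref{prop:family}, $C_{\delta,\theta}$ belongs to $\cc^{\delta,\tau}$ and its relative entropy is the sum of the first three terms. It is therefore a minimizer. Any minimizer $C$ satisfies $\mu_C=\mu_\theta$ and gives equality in \eqref{eq:key}, so it is symmetric. By Proposition \ref{prop:code}(ii), it equals $C_{\delta,\theta}$. This proves b).

\subsection{Proof of Corollary \ref{cor:DG}}
We may assume that $\ci(C)<+\infty$. Then $\cj(\delta)<+\infty$ and $\eps=2\eta-|\tau(C)-\phi_\delta|$ is positive. For $\theta>0$ we have:
\begin{equation}\label{eq:large}
\cj(\delta)+\frac{\theta\eta}2-\Lambda_\delta(\theta)=\log\theta-\int_I\log(1-\e^{-\theta h}).
\end{equation}
Since $\Lambda_\delta$ is even, Theorem \ref{theo:tau} gives, for all $\theta>0$:
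\begin{equation}\label{eq:eps}
\ci(C)+\log\eps\geq\cg(\delta)+\log(\theta\eps)-\frac{\theta\eps}4-\int_I\log(1-\e^{-\theta h}).
\end{equation}
Take $\theta=4/\eps$ and use $\cg(\delta)\geq-1-2\log2$. We get $\ci(C)+\log\eps\geq-2$, which is the claimed inequality.

For $C=C_{\delta,\theta}$, \eqref{eq:eps} is an equality. We have $\log y-y/4\leq2\log2-1$ for all $y>0$. The integral in \eqref{eq:eps} tends to $0$ as $\theta\to+\infty$, by dominated convergence. So the infimum of $\ci(C)+\log\eps$ is at most $\cg(\delta)+2\log2-1$, for every $\delta$ with $\cj(\delta)<+\infty$. For $\delta(t)=t-\alpha t(1-t)$, this bound tends to $-2$ as $\alpha\downarrow0$. The constant is therefore optimal.

\subsection{Proof of Corollary \ref{cor:convex}}
A minimizer exists by compactness and lower semicontinuity. It is of the form \eqref{eq:C} by Theorem \ref{theo:tau}. Let $\Phi(\delta,\tau)$ be the infimum of $\ci$ on $\cc^{\delta,\tau}$, with $\inf\emptyset=+\infty$. Consider $\delta$ in the convex set $\{\cj<+\infty\}$. By \eqref{eq:large}, $\Lambda^*_\delta(s)=+\infty$ for $|s|\geq\eta/2$. So Theorem \ref{theo:tau} gives, for all $\tau\in\R$:
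\[
\Phi(\delta,\tau)=\cg(\delta)+\sup_{\theta\in\R}\left\{\frac{\theta(\tau-\phi_\delta)}4-\int_I\log\frac{2\sinh(\theta h/2)}{\theta}\right\}.
\]
The functions $\log\sinh$ and $\log$ are concave, so the supremum is jointly convex in $(\delta,\tau)$. Since $\cg$ is strictly convex, two minimizers have the same diagonal section. Since $\Lambda^*_\delta$ is strictly convex on $(-\eta/2,\eta/2)$, they have the same Kendall's tau. They are then equal by Theorem \ref{theo:tau}.

\section{Proof of Theorem \ref{theo:K}}\label{sec:K}

Let $\cm^{\delta,K}$ be the set of $\mu\in\cm^\delta$ whose second marginal has distribution function $K$. We denote by $L^{-1}$ and $K^{-1}$ the left-continuous quantile functions.

\subsection{Compatibility}
By Proposition \ref{prop:code}(iii), $\cc^{\delta,K}$ is non-empty if and only if $\cm^{\delta,K}$ is, and it then contains a symmetric copula. Let $(X,W)$ have a law in $\cm^{\delta,K}$. The inclusions $\{W<\delta(t)\}\subset\{X\leq t\}\subset\{W\leq t\}$ give $g\geq0$.

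Conversely, assume that $g\geq0$. Let $\xi$ be uniform on $I$, and set $X=L^{-1}(\xi)$ and $W=K^{-1}(\xi)$. Since $K\geq L$, we have $W\leq X$. If $W<\delta(X)$, then:
\[
\xi\leq K(W)\leq K(\delta(X)-)\leq L(X)=\xi ,
\]
so $K$ is equal to $\xi$ on a non-degenerate interval. This can happen for only countably many values of $\xi$. Hence the law of $(X,W)$ belongs to $\cm^{\delta,K}$.

\subsection{Absolute continuity and entropy}
If $\cc^{\delta,K}$ contains an absolutely continuous copula, then $K$ is absolutely continuous by Proposition \ref{prop:code}(i). We assume from now on that $K$ is absolutely continuous and that $g\geq0$. The functions:
\[
l=K\circ\delta\circ L^{-1}\qquad\text{and}\qquad r=K\circ L^{-1}
\]
are non-decreasing. The function $\gamma(s)=\min(r(s)-s,s-l(s))$ is equal to $g(L^{-1}(s))$. Thus $\gamma\geq0$ and $\int_I|\log\gamma|=\cj(\delta,K)$. Moreover, $\gamma>0$ a.e. if and only if $g>0$ $dL$-a.e. Let $\mathcal B$ be the set of copulas that are the law of a pair $(S,T)$ with $l(S)\leq T\leq r(S)$ a.s.

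If $(X,W)$ has an absolutely continuous law $\mu\in\cm^{\delta,K}$, then the law $D$ of $(L(X),K(W))$ is an absolutely continuous element of $\mathcal B$. Conversely, let $(S,T)$ have an absolutely continuous law $D\in\mathcal B$. Then $l(S)<T\leq r(S)$ a.s., so the law $\mu$ of $(L^{-1}(S),K^{-1}(T))$ is an absolutely continuous element of $\cm^{\delta,K}$. In both cases $D$ is the copula of $\mu$, and:
\[
\ci(\mu)=\ci(L')+\ci(K')+\ci(D).
\]
By Proposition \ref{prop:code}, $\cc^{\delta,K}$ contains an absolutely continuous copula if and only if $\mathcal B$ does, and:
\begin{equation}\label{eq:red}
\inf_{C\in\cc^{\delta,K}}\ci(C)=\cg(\delta)+\ci(K')+\inf_{D\in\mathcal B}\ci(D).
\end{equation}

We bound the last term from below through the diagonal section of $D$. For $D\in\mathcal B$ and $s\in I$, the monotonicity of $r$ and $l$ gives:
\begin{align*}
s-\delta_D(s)&=\P(S\leq s<T)\leq\P(s<T\leq r(s))=r(s)-s,\\
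s-\delta_D(s)&=\P(T\leq s<S)\leq\P(l(s)\leq T\leq s)=s-l(s).
\end{align*}
We apply Remark \ref{rem:old} to $D$. It shows that $\gamma>0$ a.e. if $D$ is absolutely continuous, and that:
\[
\ci(D)\geq\cj(\delta,K)-1-2\log2 .
\]
In the other direction, if $\gamma>0$ a.e., Lemma \ref{lem:band} provides an absolutely continuous $D\in\mathcal B$ with $\ci(D)\leq\cj(\delta,K)+4$. With \eqref{eq:red}, this proves a), as well as the criterion and the estimate in b).

Assume finally that \eqref{eq:red} is finite. The set $\cm^{\delta,K}$ is convex and weakly compact, so $\ci$ has a unique minimizer $\mu^*$ on it. By Proposition \ref{prop:code}, the minimizers on $\cc^{\delta,K}$ are the symmetric absolutely continuous copulas $C\in\cc^\delta$ with $\mu_C=\mu^*$, and there is exactly one such copula.

\section{Proof of Theorem \ref{theo:d}}\label{sec:d}

The diagonal section, the Kendall distribution (for weak convergence) and $\kappa$ depend continuously on the copula. They are invariant under permutations of the coordinates, and so is $\ci$. Hence the minima are attained, and a non-symmetric minimizer yields a second minimizer by permutation. It is thus enough to prove a) and b).

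\subsection{Given Kendall distribution}
Let $\xi$ be uniform on $I$ and let $\xi'=\xi+1/2$ modulo $1$. Let $C^*$ be the law of $(\xi,\xi',\ldots,\xi')$. The maximum of this vector is uniform on $[1/2,1]$, so the diagonal section of $C^*$ is $\delta(t)=(2t-1)_+$. The variable $C^*(\xi,\xi',\ldots,\xi')=\xi\wedge\xi'$ is uniform on $[0,1/2]$.

Suppose that a symmetric copula $C$ has the same diagonal section and the same Kendall distribution as $C^*$. Let $U,U'$ be independent with law $C$. Since $\delta(\min(U))\leq C(U)\leq1/2$, we have $\min(U)\leq3/4$ a.s. Let $i\neq j$ be the indices of the largest and the second largest coordinates of $U'$, with ties broken by a fixed rule. Given $U'$, the variable $U_i$ is uniform on $I$. Therefore:
\[
\P(U_i'\leq U_i)=1-\E[\max(U')]=\frac14=\E[C(U)]=\P(U'\leq U).
\]
So a.s. the inequality $U_i'\leq U_i$ implies $U'\leq U$. By symmetry of $C$, this implication holds a.s. for all $d!$ permutations of $U$ simultaneously.

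Choose a permutation that puts a largest coordinate of $U$ in position $i$ and a smallest one in position $j$. We get that, a.s. on the event $\{\max(U')\leq\max(U)\}$:
\[
U_j'\leq\min(U)\leq3/4 .
\]
Given $U'$, this event has a.s. positive probability. Hence $U'_j\leq3/4$ a.s., that is, at most one coordinate of $U'$ exceeds $3/4$. It follows that $d/4=\P(\max(U')>3/4)=1/2$, which is false for $d\geq3$.

The symmetric copulas form a compact set, so their pairs (diagonal section, Kendall distribution) form a closed set. We have shown that this set does not contain the pair of $C^*$. Let $C_n$ be obtained by spreading the mass of $C^*$ uniformly inside each cube of the grid with mesh $1/n$. These copulas have bounded densities and converge to $C^*$. So $C_n$ satisfies a) for $n$ large enough.

\subsection{Given Kendall's tau}
Let $\delta(t)=(dt-d+1)_+$. Under a copula $C$ with this diagonal section, a.s. exactly one coordinate exceeds $1-1/d$. So $C$ gives mass $1/d$ to each of the boxes:
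\[
Q_i=\{u\in I^d;\ u_i>1-1/d\text{ and }u_j\leq1-1/d\text{ for }j\neq i\}.
\]
Let $P_i$ be the conditional law on $Q_i$, rescaled to $I^d$ by increasing affine maps of the coordinates. We extend the definition of $\kappa$ to all laws on $I^d$. Points in different boxes are not comparable, hence:
\[
\kappa(C)=\frac1{d^2}\sum_{i=1}^d\kappa(P_i),\qquad
\ci(C)=(d-1)\log\frac d{d-1}+\frac1d\sum_{i=1}^d\ci(P_i).
\]
Conversely, any $d$ copulas $P_1,\ldots,P_d$ define in this way a copula with diagonal section $\delta$.

We define $C$ by taking $P_1$ uniform on $[0,1/2]^d\cup[1/2,1]^d$, and $P_i$ uniform on $I^d$ for $i\geq2$. Then $\sum_i\kappa(P_i)\geq1/4$ and $\sum_i\ci(P_i)=(d-1)\log2$. For a symmetric copula, the $d$ rescaled laws are permutations of one another. So if b) fails for $C$, there is a law $P$ on $I^d$ with:
\begin{equation}\label{eq:P}
\ci(P)\leq1\qquad\text{and}\qquad\kappa(P)\geq\frac1{4d}\cdot
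\end{equation}

We show that this is impossible for large $d$. Let $p$ be the density of $P$, let $\ell=d^{2/3}$, and set:
\[
A=\{p>\e^\ell\},\qquad B=\Big\{u\in I^d;\ \sum_iu_i\leq2\ell\Big\}.
\]
Since $\int p\,(\log p)_+\leq1+1/\e$, we have $P(A)\leq2/\ell$. The volume of $B$ satisfies $|B|\leq(2\ell)^d/d!\leq(2\e\ell/d)^d$. Jensen's inequality on $B$ and on its complement gives $P(B)\log(1/|B|)\leq\ci(P)+\log2$. Hence $P(B)=O(1/(d\log d))$, uniformly in $P$.

Let $U,U'$ be independent with law $P$. For $u\notin B$ we have:
\[
\P(U\geq u,\ U\notin A)\leq\e^\ell\prod_i(1-u_i)\leq\e^{-\ell}.
\]
Thus $\P(U'\leq U,\ U\notin A)\leq\e^{-\ell}+O(1/(d\log d))$. The reflection $u\mapsto(1-u_1,\ldots,1-u_d)$ gives the same bound for $\P(U'\leq U,\ U'\notin A)$. Adding the probability that both points lie in $A$, we obtain:
\[
\kappa(P)\leq\frac4{\ell^2}+2\e^{-\ell}+O\Big(\frac1{d\log d}\Big)=o(1/d).
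\]
This contradicts \eqref{eq:P} for large $d$.

\section{Examples for $d=2$}\label{sec:ex}

\subsection{The diagonal section $\delta(t)=t^2$}
Here the bound \eqref{eq:old} is $0$, and it is attained by the independence copula. We have $\phi_\delta=0$ and $\int_Ih^2=1/30$. Kendall's tau ranges over $[-1/3,1/3]$, and Remark \ref{rem:quad} gives:
\[
\ci(C)\geq\frac{45}4\,\tau(C)^2\qquad\text{for all }C\in\cc^\delta .
\]
The expansion $\Lambda_\delta(\theta)=\theta^2/720+O(\theta^4)$ shows that the constant $45/4$ is optimal. By Corollary \ref{cor:DG}, the minimum of $\ci$ on $\cc^{\delta,\tau}$ tends to $+\infty$ as $|\tau|\to1/3$.

A smooth Kendall distribution can raise the bound from $0$ to $+\infty$ while still allowing a density. For small $\alpha>0$, the function:
\[
K(t)=2t-t^2+\alpha\,t(1-t)^2\,\e^{-1/|2t-1|}
\]
is a $C^\infty$ distribution function on $I$. We have $L(t)-K(t^2)\geq(2-4\alpha)\,t(1-t)^2$, so $g>0$ outside $\{0,1/2,1\}$. On the other hand $|\log g(t)|\geq1/|2t-1|$, so $\cj(\delta,K)=+\infty$. By Theorem \ref{theo:K}, the set $\cc^{\delta,K}$ contains absolutely continuous copulas, and all of them have infinite relative entropy.

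\subsection{The Frank diagonal section}
The Frank copula with parameter $\theta\neq0$ is:
\[
C(u,v)=-\frac1\theta\log\Big(1+\frac{(\e^{-\theta u}-1)(\e^{-\theta v}-1)}{\e^{-\theta}-1}\Big).
\]
It is symmetric, has a bounded density, and satisfies:
\[
1-\partial_uC(u,v)=\frac{1-\e^{-\theta(u-C(u,v))}}{1-\e^{-\theta u}}\cdot
\]
By \eqref{eq:tail}, $f_+(u,w)$ is proportional to $\e^{\theta w}$ on $[\delta_C(u),u]$. Hence $\mu_C=\mu_\theta$ and $C=C_{\delta_C,\theta}$. The family \eqref{eq:C} therefore contains the optimal copulas of \cite{Starr,KKRW,SS} as well as the bivariate optimal copulas of \cite{BDDF}.

\section{Appendix - Copulas supported by a band}

\begin{lem}\label{lem:band}
Let $l,r:I\to I$ be non-decreasing, and assume that $\gamma(s)=\min(r(s)-s,s-l(s))$ is positive a.e. Then there is an absolutely continuous copula $D$, concentrated on $\{(s,t);\ l(s)\leq t\leq r(s)\}$, such that:
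\[
\ci(D)\leq\int_I|\log\gamma|+4 .
\]
\end{lem}

\begin{proof}
Call a dyadic interval $[a,b)\subset I$ good if $l(s)\leq a$ and $b\leq r(s)$ for all $s\in[a,b)$. Almost every $s$ is a continuity point of $l$ and $r$ with $l(s)<s<r(s)$. Such a point belongs to a good interval, and we denote by $Q(s)$ the largest one. The maximal good intervals $Q$ are disjoint and cover $I$ up to a null set. So $\sum_Q|Q|^{-1}\ind_{Q\times Q}$ is the density of a copula $D$ concentrated on the band, and:
\[
\ci(D)=\int_I\log\frac1{|Q(s)|}\,ds .
\]

Define the maximal function:
\[
m(s)=\sup_{s'\neq s}\frac{|(l+r)(s)-(l+r)(s')|}{|s-s'|}\cdot
\]
We claim that $\gamma(s)\leq2|Q(s)|(1+m(s))$. This is clear if $Q(s)=[0,1)$. Otherwise the dyadic parent $[a,b)$ of $Q(s)$ is not good, so it contains a point $s'$ with $r(s')<b$ or $l(s')>a$. In the first case, $r(s)-s\leq|r(s)-r(s')|+b-a$. In the second case, $s-l(s)\leq|l(s)-l(s')|+b-a$. Since $l$ and $r$ are non-decreasing, both bounds are at most $(b-a)(1+m(s))$. This proves the claim.

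The uncentered Hardy--Littlewood maximal function of a finite measure $\nu$ on $\R$ exceeds $y>0$ on a set of Lebesgue measure at most $2\nu(\R)/y$. The total increase of $l+r$ is at most $2$, so $|\{m>y\}|\leq4/y$. Therefore:
\[
\int_I\log(1+m)\leq\int_0^1\log\Big(1+\frac4u\Big)\,du=5\log5-4\log4<3 .
\]
With the claim, we conclude that $\ci(D)\leq\int_I|\log\gamma|+\log2+3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMZ} S.~Arnold, I.~Molchanov, and J.~F. Ziegel. Bivariate distributions with ordered marginals. \emph{J. Multivariate Anal.}, 177, 2020.

\bibitem{Bertino} S.~Bertino. Sulla dissomiglianza tra mutabili cicliche. \emph{Metron}, 35:53--88, 1977.

\bibitem{Biane} P.~Biane. Permutations suivant le type d'exc\'edance et le nombre d'inversions et interpr\'etation combinatoire d'une fraction continue de Heine. \emph{European J. Combin.}, 14:277--284, 1993.

\bibitem{BDDF} C.~Butucea, J.-F. Delmas, A.~Dutfoy, and R.~Fischer. Maximum entropy copula with given diagonal section. \emph{J. Multivariate Anal.}, 137:61--81, 2015. arXiv:1312.5219.

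\bibitem{BDDF2} C.~Butucea, J.-F. Delmas, A.~Dutfoy, and R.~Fischer. Maximum entropy distribution of order statistics with given marginals. \emph{Bernoulli}, 24:115--155, 2018.

\bibitem{DG} P.~Diaconis and R.~L. Graham. Spearman's footrule as a measure of disarray. \emph{J. Roy. Statist. Soc. Ser. B}, 39:262--268, 1977.

\bibitem{DJ} F.~Durante and P.~Jaworski. Absolutely continuous copulas with given diagonal sections. \emph{Comm. Statist. Theory Methods}, 37:2924--2942, 2008.

\bibitem{FT} L.~Ferbar Tratar, D.~Kokol Bukov\v{s}ek, B.~Moj\v{s}kerc, J.~I. Orenday Lares, M.~Rockel, and N.~Stopar. The exact region determined by Blomqvist's beta, Spearman's footrule and Kendall's tau. arXiv:2607.12841, 2026.

\bibitem{FZ} D.~Foata and D.~Zeilberger. Denert's permutation statistic is indeed Euler--Mahonian. \emph{Stud. Appl. Math.}, 83:31--59, 1990.

\bibitem{FN} G.~A. Fredricks and R.~B. Nelsen. Copulas constructed from diagonal sections. In \emph{Distributions with Given Marginals and Moment Problems}, pages 129--136. Kluwer, 1997.

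\bibitem{GR} C.~Genest and L.-P. Rivest. Statistical inference procedures for bivariate Archimedean copulas. \emph{J. Amer. Statist. Assoc.}, 88:1034--1043, 1993.

\bibitem{KKRW} R.~Kenyon, D.~Kr\'al', C.~Radin, and P.~Winkler. Permutations with fixed pattern densities. \emph{Random Structures Algorithms}, 56:220--250, 2020. Section numbers refer to arXiv:1506.02340.

\bibitem{KS} D.~Kokol Bukov\v{s}ek and N.~Stopar. On the exact regions determined by Kendall's tau and other concordance measures. \emph{Mediterr. J. Math.}, 20, 2023.

\bibitem{Nelsen} R.~B. Nelsen. \emph{An Introduction to Copulas}. Springer, second edition, 2006.

\bibitem{NQRU} R.~B. Nelsen, J.~J. Quesada-Molina, J.~A. Rodr\'{\i}guez-Lallena, and M.~\'Ubeda-Flores. Kendall distribution functions. \emph{Statist. Probab. Lett.}, 65:263--268, 2003.

\bibitem{Starr} S.~Starr. Thermodynamic limit for the Mallows model on $S_n$. \emph{J. Math. Phys.}, 50:095208, 2009.

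\bibitem{SS} I.~Sukeda and T.~Sei. Frank copula is minimum information copula under fixed Kendall's $\tau$. \emph{Statist. Probab. Lett.}, 2025.

\end{thebibliography}

\end{document}
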